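# The Limits of Inferability in Preference Elicitation with Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An auctioneer who elicits a valuation on $m$ items with few value queries must infer the value of almost every bundle. Santi, Conitzer and Sandholm asked whether a class of valuations with only polynomially many non-inferable bundles is always easy to elicit. We show that it is not, even for matroid rank functions. The answer becomes positive for *hereditary* classes, which are closed under withdrawing items and under conditioning on items already owned. For these classes the condition characterizes polynomial non-adaptive elicitation.

We then count non-inferable bundles one valuation at a time. Call a bundle *essential* for a valuation if its value cannot be inferred even from all the other values. Consider a hereditary class whose valuations on sufficiently many items have at most two essential bundles each. If they have at most one, the teaching dimension is polynomial. If the two always differ in a single item, it is $m^{O(\log m)}$, and known counterexamples to the Alon–Saks–Seymour conjecture make this tight for infinitely many $m$. If the two are arbitrary, elicitation can require $2^{\Omega(m)}$ queries, even with bounded integer marginal values and with every other bundle inferable from $O(m^2)$ queries.

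## 1 Introduction

In a combinatorial auction, a bidder has a value for each of the $2^m$ bundles that can be formed from the $m$ items on sale. Reporting all these values is infeasible. Nisan and Segal [16] proved that, for unrestricted valuations, every protocol that finds an optimal allocation needs exponential communication.

Attention has therefore turned to restricted classes of valuations, which an elicitor may be able to learn by asking the values of a few bundles. Several such classes are known [5, 18, 20]. In each of them, the structure of the class lets the elicitor infer the values it has not asked. This paper asks to what extent the ability to infer individual values explains the ability to learn the whole valuation.

### 1.1 Inferability and full elicitation

Santi, Conitzer and Sandholm [18] proposed inferability as a route to characterizing the classes that are easy to elicit. They considered two sets of bundles. The *strongly non-inferable set* consists of the bundles that are hard to infer for every valuation in the class. The *non-inferable set* consists of those that are hard to infer for at least one. They proved that polynomial size of the first set is necessary, but not sufficient, for polynomial elicitation. They left open whether polynomial size of the second is sufficient [18, Section 5]. We know of no published answer.

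In concept learning, the number of queries needed for a finite class is governed by certificates that identify an entire function, together with the logarithm of the size of the class [11, 12]. These certificates extend the teaching sets of Goldman and Kearns [9]. Inferability is a weaker requirement, since it concerns one value at a time.

For particular classes, pointwise information is known to be enough. A threshold function is specified by its essential points [3]. Low-degree polynomials and low-sensitivity Boolean functions can be reconstructed from a Hamming ball by repeatedly applying a local rule; see Gopalan et al. [10], the work closest to our Theorem 2. Our positive results assume no particular form for the valuations or for the rule.

### 1.2 Our contribution

Write $\Phi_r(m)=\sum_{i=1}^{r-1}\binom mi$. Our results are the following.

- We answer the question of [18] in the negative. There is a class of matroid rank functions, closed under deleting and renaming items, that has at most $m+1$ non-inferable bundles and requires $\Omega(2^m/m^{3/2})$ queries (Theorem 1).

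- For hereditary classes the answer is positive. If a single nonempty bundle in a market of $r$ items can always be inferred, then $\Phi_r(m)$ queries chosen in advance suffice for every $m$, and this number is optimal (Theorem 2). Consequently, non-adaptive elicitation of a hereditary class takes either polynomially many queries or all $2^m-1$ of them, and the non-inferable set decides which (Corollary 1).

- A polynomial non-inferable set is not necessary for adaptive elicitation. What is necessary is that *each valuation* have few non-inferable bundles. We show how little this condition guarantees, even for hereditary classes (Theorems 3–5). For any fixed $r\ge3$, the worst cases are as follows.

| Essential bundles of each valuation on at least $r$ items | Largest teaching dimension of a hereditary class |
|---|---|
| at most one | exactly $\Phi_r(m)$ |
| at most two, differing in a single item | $m^{\Theta(\log m)}$ |
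| at most two | $2^{\Theta(m)}$ |

The lower bound in the second row holds for infinitely many $m$ and uses a theorem of Pabbaraju [17]. All the lower bounds are also lower bounds on the number of queries. The first two rows give elicitation with polynomially many and $m^{O(\log m)}$ queries, respectively, when values have polynomially many bits.

## 2 Preliminaries

The set of items is $[m]=\{1,\dots,m\}$. A *valuation* is a function $f:2^{[m]}\to\mathbb R$ with $f(\emptyset)=0$. Its *marginal values* are the differences $f(S+a)-f(S)$ for $a\notin S$. All the valuations we construct are monotone, and hence nonnegative.

A *class* $\mathbf C$ specifies a set $\mathbf C_m$ of valuations for each $m$, with $\mathbf C_0$ consisting of the trivial valuation. As in [18], $\mathbf C$ is in PQE if its members can be learned with polynomially many value queries, and in PTE if this can be done in polynomial time. A *non-adaptive* elicitor asks a fixed set of queries.

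The *weight* of $S$ in the hypercube representation of $f$ is $\sum_{X\subseteq S}(-1)^{|S\setminus X|}f(X)$. The class $\mathbf G_k$ of $k$-wise dependent valuations consists of those whose weights vanish on all bundles of more than $k$ items.

We identify bundles with binary strings and use Hamming distance. A *subcube* is a set $\{S:T\subseteq S\subseteq T\cup U\}$ with $T,U$ disjoint; the items of $U$ are its *free* coordinates. For a statement $P$, we write $[P]$ for $1$ if $P$ holds and $0$ otherwise. Logarithms are to base 2.

**Definition 1 (Inferability [18]).** *A set $\mathcal X$ of bundles determines $f(S)$ if every $g\in\mathbf C_m$ that agrees with $f$ on $\mathcal X$ has $g(S)=f(S)$. Let $IN_{f,\mathbf C}(S)$ be the least size of such a set not containing $S$, or $\infty$ if none exists. Let $IN_{\mathbf C}(S)=\max_{f\in\mathbf C_m}IN_{f,\mathbf C}(S)$. The class has a polynomial non-inferable set if, for some polynomial $p$ and every $m$, all but at most $p(m)$ bundles satisfy $IN_{\mathbf C}(S)\le p(m)$.*

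In [18], the value $2^m-1$ is used in place of $\infty$; this makes no difference to the question studied.

We call $S$ *essential for $f$* if $IN_{f,\mathbf C}(S)=\infty$. Equivalently, some member of $\mathbf C_m$ differs from $f$ at $S$ and nowhere else. A *teaching set* for $f$ determines all the values of $f$. The *teaching dimension* $TD(\mathbf C_m)$ is the least $t$ such that every member of $\mathbf C_m$ has a teaching set of size at most $t$. It is a lower bound on the number of queries of any deterministic elicitor.

**Definition 2 (Hereditary class).** *For disjoint $T,U\subseteq[m]$, the minor $f_{T,U}$ is the valuation*
$$f_{T,U}(S)=f(T\cup S)-f(T),\qquad S\subseteq U,$$
*with the items of $U$ renumbered in increasing order. A class is hereditary if it contains all minors of its members. It is closed under deletion if it contains those with $T=\emptyset$.*

The minor describes a bidder who already owns $T$ and is offered the items in $U$. The class $\mathbf G_k$ for fixed $k$ is hereditary, as are the submodular valuations and the matroid rank functions. A class defined by a size bound that grows with $m$ need not be.

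We will use two standard arguments. The first goes back to Angluin [2].

**Lemma 1.** *Let $f,g_1,\dots,g_N\in\mathbf C_m$ be distinct, and suppose that at each bundle at most $d$ of the $g_i$ differ from $f$. Then $TD(\mathbf C_m)\ge N/d$. Every randomized elicitor with success probability at least $2/3$ asks at least $(2N/3-1)/d$ queries in the worst case.*

*Proof.* A teaching set for $f$ must exclude every $g_i$, which gives the first bound. For the second, fix the random choices of an elicitor that asks at most $t$ queries, and run it on $f$. All but at most $td$ of the $g_i$ produce the same run, and its output is correct for at most one of them. Averaging gives $td+1\ge2N/3$. □

The second adapts the halving method of [11, 12] to classes closed under deletion.

**Lemma 2.** *Let $\mathbf C$ be closed under deletion, and let $t\ge1$ bound $TD(\mathbf C_k)$ for all $k\le m$. A member of $\mathbf C_m$ whose values lie in a known finite set $V$ can be elicited with at most $(mt+1)\,t\,(m+\log|V|)$ queries.*

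*Proof.* We first show that, for any valuation $g$ on $[m]$, there are at most $mt+1$ bundles on which at most one member of $\mathbf C_m$ agrees with $g$. If $g\in\mathbf C_m$, take a teaching set. Otherwise, choose a minimal $U$ such that the restriction of $g$ to subsets of $U$ is not in $\mathbf C$. Take $U$ itself and, for each $a\in U$, a teaching set for the restriction to $U-a$. A member of $\mathbf C_m$ agreeing with $g$ on these bundles would agree with it on all subsets of $U$, contradicting closure under deletion.

Each candidate for the bidder's valuation is identified by $t$ bundles and their values, so there are initially at most $(2^m|V|)^t$ candidates. While at least two remain, let $g(S)$ be a most frequent value of $S$ among them, and ask the bundles just described. If every answer agrees with $g$, at most one candidate survives. Otherwise, at most half survive. □

## 3 The non-inferable set of a class

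### 3.1 A class that is easy to infer and hard to elicit

Taken literally, the question of [18] has a degenerate counterexample. Suppose that item 1 is known to be worthless and nothing else is known. Then each value can be inferred from one other value, although elicitation takes exponentially many queries. The next theorem shows that the failure persists without any distinguished item, for valuations as regular as matroid rank functions. Hiding a circuit in a uniform matroid is a classical device for oracle lower bounds [13]. Here the circuit is chosen so that it also changes the values of neighboring bundles.

**Theorem 1.** *There is a class $\mathbf M$ of matroid rank functions, closed under deletion and renaming of items, such that $IN_{\mathbf M}(S)\le m+1$ whenever $|S|\le m-2$. Eliciting $\mathbf M$ requires $\Omega(2^m/m^{3/2})$ queries, even with randomization.*

*Proof.* Let $\mathbf M_m$ consist of the functions
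$$u_k(S)=\min\{k,|S|\}\quad(k\ge1),\qquad f_A(S)=\min\{|A|+1,\ |S|-[A\subseteq S]\}\quad(\emptyset\ne A\subseteq[m]).$$
The first is the rank function of a uniform matroid. The second is that of a truncation of the matroid whose only circuit is $A$. Deleting an item of $A$ turns $f_A$ into $u_{|A|+1}$, and all other deletions preserve the form of the function. Closure under renaming is clear.

Let $1\le|S|\le m-2$. Ask $\rho=f([m])$ and the values of the $m$ bundles at distance one from $S$. We have $f(X)=\min\{\rho,|X|-\gamma(X)\}$, where $\gamma(X)=[A\subseteq X]$ if $f=f_A$, and $\gamma=0$ if $f=u_k$. If $|S|>\rho$, then $f(S)=\rho$. Otherwise $f(S)=|S|-\gamma(S)$, and we claim that $\gamma(S)=1$ exactly when one of the following holds:

a) $f(S-a)<|S|-1$ for some $a\in S$;

b) $\rho>|S|$ and $f(S+b)=|S|$ for all $b\notin S$.

If $A\subsetneq S$, then a) holds. If $A=S$, then $\rho=|S|+1$ and b) holds. Conversely, a) implies $A\subseteq S-a$, and b) implies $A\subseteq S+b$ for two different items $b$. In both cases $A\subseteq S$. Thus the answers determine $f(S)$.

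For the lower bound, let $k=\lfloor m/2\rfloor$ and $|A|=k$. The functions $f_A$ and $u_{k+1}$ differ at $S$ exactly when $A\subseteq S$ and $|S|\le k+1$. Apply Lemma 1 with $N=\binom mk$ and $d=k+1$. □

### 3.2 Hereditary classes

In a hereditary class, an inference rule for a small market can be applied inside every larger market. One such rule is enough.

**Theorem 2.** *Let $\mathbf C$ be hereditary, and suppose that some nonempty $W\subseteq[r]$ is essential for no member of $\mathbf C_r$. Let $\varphi$ be the rule that gives $g(W)$ from the other values of $g\in\mathbf C_r$. Then $\mathbf C_m$ can be elicited with $\Phi_r(m)$ non-adaptive queries. Any value can be computed from the answers with at most $\binom mr$ applications of $\varphi$. For every $r$ and $W$, some class satisfying the hypothesis has teaching dimension $\Phi_r(m)$.*

*Proof.* Let $w=w_1\cdots w_r$ be the string of $W$. Suppose that a string $x$ reads $w$ on a set $P$ of $r$ positions, and put $T=x\setminus P$. Applying $\varphi$ to $f_{T,P}$ gives $f(x)$ from the values of the strings obtained by flipping a nonempty subset of $P$. Note that $T$ is one of these strings, because $W\ne\emptyset$.

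We choose $P$ by matching $w$ greedily from the left. Set $\sigma_x(0)=0$. Let $\sigma_x(j)=\sigma_x(j-1)+1$ if $\sigma_x(j-1)<r$ and $x_j=w_{\sigma_x(j-1)+1}$; otherwise let $\sigma_x(j)=\sigma_x(j-1)$. Let $P(x)$ be the set of positions where $\sigma_x$ increases. Call $x$ *complete* if $|P(x)|=r$.

As long as the counter is below $r$, exactly one of the two letters increases it. Hence $P$ is a bijection from the incomplete strings to the subsets of $[m]$ of size less than $r$ (this count is classical [6]). For the same reason, a complete string is determined up to position $\max P(x)$ by $P(x)$. The zero string is incomplete and has value zero. The elicitor asks the other $\Phi_r(m)$ incomplete strings.

To evaluate a complete string $x$, apply $\varphi$ at $P(x)$ and recurse. Let $y$ be obtained from $x$ by flipping a nonempty subset of $P(x)$. We claim that $\sigma_y(j)\le\sigma_x(j)$ for every $j$. If $\sigma_y$ is behind, it cannot overtake in one step. If the counters are equal before position $j$, then either $j\in P(x)$ and $\sigma_x$ increases, or both counters read the same letter. This proves the claim. At the first flipped position, $\sigma_x$ increases and $\sigma_y$ does not.

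Thus, if $y$ is complete, each of its matching positions is at least the corresponding position of $x$, and at least one is larger. The recursion therefore terminates. Moreover, every complete string $y$ reached from $x$ agrees with $x$ after position $\max P(y)$, since no flip has occurred beyond that position. Such a string is determined by $x$ and $P(y)$. Storing computed values, we apply $\varphi$ at most $\binom mr$ times.

For tightness, take the monotone members of $\mathbf G_{r-1}$, which form a hereditary class. On $k\ge r$ items the weight of $[k]$ vanishes, so no bundle is essential. Consider a member on $m$ items whose $\Phi_r(m)$ unconstrained weights are all positive. Each query is a linear equation in these weights. Fewer than $\Phi_r(m)$ equations allow a small perturbation that keeps the weights positive, so they do not form a teaching set. □

**Corollary 1.** *For a hereditary class $\mathbf C$, the following are equivalent:*

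*(i) $\mathbf C$ has a polynomial non-inferable set;*

*(ii) for some $r$, some nonempty bundle is essential for no member of $\mathbf C_r$;*

*(iii) $\mathbf C$ can be elicited with polynomially many non-adaptive queries.*

*If they fail, non-adaptive elicitation needs all $2^m-1$ queries for every $m$. If they hold and the marginal values are integers of bounded absolute value, then $\mathbf C\in$ PTE.*

*Proof.* For large $m$ we have $2^m-1>p(m)$, so (i) implies (ii). Theorem 2 gives (iii) from (ii). Under (iii), the fixed queries determine every other value, which gives (i). If (ii) fails, every nonempty bundle is essential for some valuation and must be asked. Finally, bounded integer marginal values make $\mathbf C_r$ finite. The rule $\varphi$ is then a finite table, and Theorem 2 turns the answers into a polynomial-time procedure for evaluating $f$. □

These conditions are not necessary for adaptive elicitation. Rank functions of binary matroids form a hereditary class, and they can be learned with $O(m^2)$ queries by finding a basis and its fundamental circuits. Yet every nonempty $S$ is essential for some member. Indeed, the functions
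$$|X\cap S|-[S\subseteq X]+[X\not\subseteq S]\qquad\text{and}\qquad\min\{|S|,\ |X\cap S|+[X\not\subseteq S]\}$$
differ only at $X=S$. Both are rank functions of graphs. In the first, $S$ is a cycle and the other items are parallel edges disjoint from it. In the second, $S$ is a path and the other items join its ends.

## 4 The non-inferable bundles of a single valuation

If $f$ has a teaching set of size $t$, then all but at most $t$ bundles satisfy $IN_{f,\mathbf C}(S)\le t$. Hence, in a class in PQE, each valuation has only polynomially many non-inferable bundles. This necessary condition lies between the two conditions of [18]. In view of Corollary 1, it is a natural candidate for characterizing the hereditary classes in PQE. We now show that it stops being sufficient as soon as two exceptional bundles are allowed.

### 4.1 One essential bundle, or two adjacent ones

A teaching set for $f$ is a set that meets $\{S:f(S)\ne g(S)\}$ for every other member $g$ of the class. We therefore begin with a statement about hitting sets.

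**Definition 3.** *A family $\mathcal E$ of nonempty subsets of $\{0,1\}^d$ is $s$-coherent if the following holds. Whenever a subcube $Q$ and members $E,E'\in\mathcal E$ satisfy $E\cap Q=\{x\}$ and $E'\cap Q=\{y\}$, the points $x$ and $y$ are at distance at most $s$.*

The halving in the next proof follows the arguments of Yannakakis [19] and of Mubayi and Vishwanathan [15], which cover the case where the members of $\mathcal E$ are themselves subcubes. For arbitrary sets, fixing one coordinate can constrain the others. The claim inside the proof handles this difficulty.

**Lemma 3.** *A $0$-coherent family has a common point. A $1$-coherent family in $\{0,1\}^d$ has a hitting set of size at most $(d+1)^{\log(d+1)}$.*

*Proof.* An $s$-coherent family has the following property.

(∗) If a subcube $Q$ meets both $E$ and $E'$, then some $x\in E\cap Q$ and $y\in E'\cap Q$ are at distance at most $s$.

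To see this, choose a closest pair $x,y$. The smallest subcube containing them lies in $Q$, meets $E$ only in $x$, and meets $E'$ only in $y$. Also, if a subcube meets all members of a subfamily, their intersections with it form an $s$-coherent family in that subcube.

We use induction on $d$, the case $d=0$ being trivial. Fix a coordinate $i$. Let $\mathcal A$ consist of the members contained in the facet $\{x_i=0\}$, and $\mathcal B$ of those contained in $\{x_i=1\}$. If either family is empty, one facet meets every member, and we pass to that facet. For $s=0$ this always happens, by (∗), which proves the first statement.

Let $s=1$, and suppose that both families are nonempty. Choose a minimal subcube $Q$ meeting every member of $\mathcal A\cup\mathcal B$. Say that $E$ *pins* a coordinate if that coordinate is constant on $E\cap Q$. By minimality, each free coordinate of $Q$ is pinned by some member of $\mathcal A\cup\mathcal B$.

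Let $Q_A\subseteq Q$ be a subcube of least dimension that meets every member of $\mathcal A$, and let $F_A$ be its set of free coordinates. Define $Q_B$ and $F_B$ likewise. Then $Q_A\subseteq\{x_i=0\}$ and $Q_B\subseteq\{x_i=1\}$.

*Claim: no coordinate in $F_A$ is pinned by a member of $\mathcal B$.*

Suppose that $B\in\mathcal B$ pins $j\in F_A$. Choose $b\in B\cap Q$ nearest to $Q_A$, and let $Q'\subseteq Q$ be the smallest subcube containing $Q_A$ and $b$. Every point of $B\cap Q'$ agrees with $b$ outside $F_A$, since otherwise it would be nearer to $Q_A$. It also agrees with $b$ at $j$.

For each $A\in\mathcal A$, property (∗) gives $a\in A\cap Q'$ and $b'\in B\cap Q'$ at distance at most one. They differ at $i$, so they agree everywhere else. Hence all the points $a$ obtained in this way agree with one another outside $F_A\setminus\{j\}$. They lie in a subcube of $Q$ of smaller dimension than $Q_A$, a contradiction. This proves the claim.

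The symmetric claim holds for $F_B$. So $F_A$ and $F_B$ are disjoint, and neither contains $i$. Assume without loss of generality that $|F_A|\le\lfloor(d-1)/2\rfloor$. We hit $\mathcal A$ inside $Q_A$, and all the other members inside $\{x_i=1\}$. If $H(d)$ is the largest hitting set needed in dimension at most $d$, then $H(0)=1$ and
$$H(d)\le H(d-1)+H(\lfloor(d-1)/2\rfloor).$$
Iterating gives $H(d)\le(d+1)H(\lfloor(d-1)/2\rfloor)$. Each use of this inequality at least halves $d+1$, and the bound follows. □

**Theorem 3.** *Let $\mathbf C$ be hereditary, and let $r\ge2$.*

*a) If every member on at least $r$ items has at most one essential bundle, then $TD(\mathbf C_m)\le\Phi_r(m)$.*

*b) If, for every member on at least $r$ items, any two essential bundles are at distance at most one, then $TD(\mathbf C_m)\le\Phi_r(m)\,(m+1)^{\log(m+1)}$.*

*For fixed $r$ and values in a known set of size $2^{m^{O(1)}}$, elicitation takes polynomially many queries in case a), and $m^{O(\log m)}$ queries in case b).*

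*Proof.* Put $s=0$ in case a) and $s=1$ in case b). Fix $f\in\mathbf C_m$. For each other $g\in\mathbf C_m$, let $D_g=\{S:f(S)\ne g(S)\}$. Let $X_g$ be the lexicographically first string in $D_g$; it is a nonempty bundle. Let $J_g$ consist of the first $r-1$ items of $X_g$, or of all its items if there are fewer. There are at most $\Phi_r(m)$ possibilities for $J_g$. We hit separately the sets $D_g$ that have a given $J_g=J$.

If $|J|<r-1$, the bundle $J$ belongs to all of them. Otherwise, let $j=\max J$. By the choice of $X_g$, no $S\in D_g$ satisfies $S\cap[j]\subsetneq J$. Consider the nonempty sets
$$E_g=\{Y\subseteq\{j+1,\dots,m\}:J\cup Y\in D_g\}.$$
By Lemma 3, it suffices to show that they form an $s$-coherent family.

Suppose that the subcube between $T$ and $T\cup U$ meets $E_g$ only in $Y$ and meets $E_h$ only in $Y'\ne Y$. Then $U\ne\emptyset$, so $|J\cup U|\ge r$. The only member of $D_g$ between $T$ and $T\cup J\cup U$ is $J\cup Y$. In particular, $f(T)=g(T)$. The minors $f_{T,J\cup U}$ and $g_{T,J\cup U}$ thus differ exactly at $J\cup(Y\setminus T)$, so this bundle is essential for $f_{T,J\cup U}$. Using $h$, so is $J\cup(Y'\setminus T)$. By hypothesis, $Y$ and $Y'$ are at distance at most $s$, as required.

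The statement about queries follows from Lemma 2. □

The bound in a) is attained by the monotone members of $\mathbf G_{r-1}$, as shown in the proof of Theorem 2. The hypothesis of b) allows at most two essential bundles, since the hypercube has no triangles.

### 4.2 A quasi-polynomial lower bound

The bound in Theorem 3 b) has the right order of growth. Let $\chi(m)$ be the largest chromatic number of a graph whose edges can be partitioned into at most $m$ complete bipartite graphs. Alon, Saks and Seymour conjectured that $\chi(m)=m+1$. Pabbaraju [17, Theorem 3] proved that $\chi(m)\ge2^{\Omega(\log^2m)}$ for infinitely many $m$. Earlier, Balodis et al. [4] obtained this bound up to powers of $\log\log m$ in the exponent.

**Theorem 4.** *There is a hereditary class $\mathbf A$ of monotone valuations, closed under renaming, with the following properties. Any two essential bundles of a member on at least two items are at distance at most one, and $TD(\mathbf A_m)\ge\chi(m)-1$ for all $m$. In particular, $TD(\mathbf A_m)\ge m^{\Omega(\log m)}$ for infinitely many $m$.*

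*Proof.* For each $n$, fix a finite graph of chromatic number $\chi(n)$ whose edges are partitioned into complete bipartite graphs $(L_i,R_i)$, $i\in[n]$, some possibly empty. Assign distinct numbers $t_v\in(0,1/2)$ to its vertices.

Given a list $i_1,\dots,i_k$ of distinct elements of $[n]$, associate with each vertex $v$ the subcube
$$E_v=\{S\subseteq[k]:\ j\notin S\text{ whenever }v\in L_{i_j},\ \ j\in S\text{ whenever }v\in R_{i_j}\}.$$
Add a symbol $\bot$ with $E_\bot=\emptyset$ and $t_\bot=0$. Let $\mathbf A_k$ consist of the valuations
$$f_v(S)=\sum_{j\in S}(n^2+i_j)+t_v\bigl([S\in E_v]-[\emptyset\in E_v]\bigr),$$
over all $n$, all lists, and all $v$, including $\bot$. These are monotone, and the class is closed under renaming. Fixing some coordinates turns $E_v$ either into the empty set or into the subcube of $v$ for the remaining list. Hence the class is hereditary.

Let $k\ge2$, and suppose that two members differ only at $S$. Rounding to the nearest integer recovers their additive parts. Distinct additive functions differ on at least $2^{k-1}\ge2$ bundles, so these parts coincide. The number $n^2+i$ determines $n$ and $i$. The two members are therefore $f_v$ and $f_u$ for the same graph and list, with $u\ne v$.

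The function $X\mapsto t_v[X\in E_v]-t_u[X\in E_u]$ is constant except at $S$. By the choice of the numbers $t_v$, its value determines membership in both $E_v$ and $E_u$. So one of these two sets is $\{S\}$ or the complement of $\{S\}$. The complement is not a subcube, since $k\ge2$.

Thus every essential bundle of a member is the only point of $E_v$ for some vertex $v$, with the graph and list fixed by that member. If $E_v=\{S\}$ and $E_{v'}=\{S'\}$, each item on which $S$ and $S'$ differ gives a bipartite graph of the partition containing the edge $vv'$. There is at most one such item.

Finally, take $n=k=m$ and the list $1,\dots,m$. Let $\mathcal X$ be a teaching set for $f_\bot$. For every vertex $v$, the set $\mathcal X\cup\{\emptyset\}$ meets $E_v$; otherwise $f_v$ would be a different valuation agreeing with $f_\bot$ on $\mathcal X$. Color $v$ by a point of this intersection. Adjacent vertices have disjoint subcubes, so the coloring is proper, and $|\mathcal X|+1\ge\chi(m)$. □

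### 4.3 Two arbitrary essential bundles

Once the two exceptional bundles may be far apart, elicitation can become exponential. This happens even very close to the class $\mathbf G_2$, which needs only $m(m+1)/2$ queries.

**Theorem 5.** *There is a hereditary class $\mathbf B$, closed under renaming, with the following properties.*

*a) All marginal values are positive integers bounded by an absolute constant. Each member differs from some valuation in $\mathbf G_2$ by at most one at every bundle.*

*b) For every $m\ge3$ and $f\in\mathbf B_m$, all but at most two bundles satisfy $IN_{f,\mathbf B}(S)\le m(m+1)/2+1$.*

*c) $TD(\mathbf B_m)=2^{\Omega(m)}$, and randomized elicitation requires $2^{\Omega(m)}$ queries. The same bound holds for finding an optimal allocation between a bidder from $\mathbf B_m$ and a known additive bidder.*

The construction starts from a 2-wise dependent valuation whose best bundles, at a uniform item price, fall into exponentially many clusters. One cluster receives a bonus. Whether a bundle has the bonus can be read from any other bundle of its cluster. The difficulty is to preserve this in every minor, where a cluster may shrink to a single bundle. We arrange that this never happens to three clusters at once.

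For this we need a code in which any three words are separated locally. This is the perfect hashing, or trifference, property [14]. We obtain it by reading a code along the edges of an expander, in the spirit of [1]. We use Gallager's theorem [8]: there are constants $\kappa$ and $\delta>0$ such that, for all large $n$, some code $\Lambda\subseteq\{0,1\}^n$ has at least $2^{\delta n}$ words, has minimum distance at least $\delta n$, and is defined by parity checks of size at most $\kappa$, with each coordinate in at most $\kappa$ checks.

**Lemma 4.** *There is a graph $\Gamma$ on $[n]$, of degree bounded independently of $n$, such that any three distinct words of $\Lambda$ have three distinct restrictions to some edge of $\Gamma$.*

*Proof.* Put $\varepsilon=\delta/2$. Choose $\lceil2/\varepsilon^2\rceil$ independent random permutations of $[n]$, and join each point to its images, discarding loops. Fix disjoint sets $A,B$ of size at least $\varepsilon n$. One permutation maps no point of $A$ into $B$ with probability at most $(1-\varepsilon)^{\varepsilon n}\le e^{-\varepsilon^2n}$. Since $4^ne^{-2n}<1$, some outcome $\Gamma$ has an edge between every such pair of sets.

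Given three distinct words, let $A_\ell$ be the set of coordinates at which word $\ell$ differs from both of the others. The distance between words $\ell$ and $\ell'$ is $|A_\ell|+|A_{\ell'}|$. So two of these disjoint sets, say $A_1$ and $A_2$, have size at least $\varepsilon n$. An edge between $A_1$ and $A_2$ distinguishes all three words. □

Call two bundles *neighbors* if one is obtained from the other by exchanging one item for another. For a valuation $q$, let $Z(q)$ be its set of minimizers. A bundle of $Z(q)\cap Q$ is *isolated in $Q$* if it has no neighbor in $Z(q)\cap Q$. Call $q$ *tame* if every subcube has at most two isolated bundles.

**Lemma 5.** *There is an integer $K$ such that, for all large $m$, some tame integer-valued $q^*\in\mathbf G_2$ on $m$ items has the following properties. Its marginal values have absolute value less than $K$. The set $Z(q^*)$ does not contain $\emptyset$, and it can be partitioned into $2^{\Omega(m)}$ nonempty clusters so that neighbors always lie in the same cluster.*

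*Proof.* We use a conflict graph of the kind introduced by Feige et al. [7]. The items are divided into groups, and each item is labeled by a partial assignment to $z\in\{0,1\}^n$.

- Each coordinate $i$ has a group of two items, labeled $z_i=0$ and $z_i=1$.
- Each parity check has a group with one item for each satisfying assignment to its coordinates.
- Each edge $\{i,j\}$ of $\Gamma$, with $i<j$, and each $(a,b)\in\{0,1\}^2$ have a group of three items, labeled $z_i\ne a$, $z_j\ne b$, and $(z_i,z_j)=(a,b)$.

This uses $O(n)$ items. Choose $n=\Omega(m)$ so that it uses at most $m$. Put each remaining item in a group of its own, with an empty label.

Two items *conflict* if they belong to the same group or have contradictory labels. Groups and labels have bounded size, and each coordinate occurs in boundedly many labels. So each item has at most $\Delta$ conflicts, for a constant $\Delta\ge1$. Define
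$$q^*(S)=2\cdot\#\{\text{conflicting pairs in }S\}-|S|,\qquad K=2\Delta.$$
Then $q^*\in\mathbf G_2$, and its marginal values lie between $-1$ and $K-1$.

Removing an item that is in conflict within $S$ decreases $q^*(S)$. The minimizers are therefore the largest conflict-free bundles. For $z\in\Lambda$, let $D_z$ consist of the bundles that take from each group exactly one item, with a label satisfied by $z$. Every group has such an item, so $D_z\ne\emptyset$. Conversely, a conflict-free bundle meeting every group specifies a word $z$ through the coordinate groups. This word satisfies all the labels in the bundle, and hence all the checks. Thus $Z(q^*)$ is the disjoint union of the clusters $D_z$. For large $n$, distinct codewords differ in at least two coordinates, so bundles in different clusters are not neighbors.

It remains to prove tameness. If a subcube contains two minimizers $X$ and $Y$, it also contains the bundle obtained from $X$ by adopting the choice of $Y$ in any one group. Suppose that three distinct bundles are isolated in a subcube $Q$.

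If two of them lie in the same cluster, let one adopt the choice of the other in a group where they differ. This gives a neighbor in $Z(q^*)\cap Q$, a contradiction.

Otherwise they correspond to three distinct codewords. By Lemma 4, these show three distinct patterns on some edge $\{i,j\}$. Let $(a,b)$ be the missing pattern. Name the bundles $X,Y,Y'$ so that their patterns are $(1-a,1-b)$, $(1-a,b)$ and $(a,1-b)$, respectively. In the group for $\{i,j\}$ and $(a,b)$, the bundle $Y$ must choose the item $z_i\ne a$, and $Y'$ must choose $z_j\ne b$. The bundle $X$ chooses one of these two items, and its codeword satisfies both labels. It can therefore adopt the other item from $Y$ or $Y'$. This gives a neighbor of $X$ in $Z(q^*)\cap Q$, again a contradiction. □

*Proof of Theorem 5.* Call $q$ a *cost function* if it is an integer-valued member of $\mathbf G_2$ whose marginal values have absolute value less than $K$. Call $D\subseteq Z(q)$ *closed* if it contains every neighbor in $Z(q)$ of each of its members. Let $\mathbf B$ consist of the valuations
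$$f_{q,D}(S)=3\bigl(K|S|-q(S)\bigr)+[S\in D]-[\emptyset\in D],$$
where $q$ is a cost function and either $D=\emptyset$, or $q$ is tame and $D$ is closed. The marginal values lie between $2$ and $6K-2$. Statement a) and closure under renaming follow.

The minor of $f_{q,D}$ at $(T,U)$ is $f_{q',D'}$, where $q'=q_{T,U}$ is a cost function and $D'=\{S\subseteq U:T\cup S\in D\}$. If $D'=\emptyset$, this minor is in $\mathbf B$. Otherwise the subcube between $T$ and $T\cup U$ contains a minimizer of $q$, so
$$Z(q')=\{S\subseteq U:T\cup S\in Z(q)\}.$$
Then $q'$ is tame and $D'$ is closed. Thus $\mathbf B$ is hereditary.

For b), let $f=f_{q,D}$. The value of $\emptyset$ needs no query, so let $S\ne\emptyset$. Ask all bundles of one or two items, replacing $S$ by a three-item superset if $S$ is among them. Rounding each answer to the nearest multiple of three reveals the corresponding value of $q$. If $S$ was replaced, then $q(S)$ follows because the three-item bundle has weight zero in $q$. These $m(m+1)/2$ queries therefore determine $q$.

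If $q$ is not tame, then $D=\emptyset$ and $f$ is known. Otherwise, we look for a bundle $S'\ne S$ such that $[S\in D]=[S'\in D]$ for every closed $D$. One further query, on $S'$, then determines $f(S)$.

- If $S\notin Z(q)$, take another bundle outside $Z(q)$. One exists: otherwise $q$ would be constant except at $S$, and the weight of $[m]$ would be nonzero, which is impossible for $m\ge3$.
- If $S\in Z(q)$ has a neighbor in $Z(q)$, take that neighbor.

Only the bundles isolated in the whole cube remain, and there are at most two.

For c), use $q^*$ and the clusters $D_z$ of Lemma 5, each of which is closed. The valuation $f_{q^*,D_z}$ differs from $f_{q^*,\emptyset}$ exactly on $D_z$. The clusters are disjoint, so Lemma 1 applies with $d=1$ and $N=2^{\Omega(m)}$.

Now add a second bidder who values every item at $3K$. Giving $S$ to the first bidder and the rest to the second yields welfare $3Km-3q^*(S)+[S\in D_z]$. This is maximized exactly on $D_z$. Any one allocation is thus optimal for at most one $z$, and the proof of Lemma 1 applies unchanged. □

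The hardness is not due to long descriptions. The theorem remains true for the subclass formed by the minors and renamings of the valuations used in c), since passing to a subclass can only make inference easier. Each member of this subclass has a polynomial-size description. It is given by its cost function and, when $D\ne\emptyset$, by listing the permitted items of each group in which a choice remains, together with the items that are forced or forbidden.

## 5 Conclusions and future research

A polynomial non-inferable set does not in general make a class easy to elicit. For hereditary classes it does, and it describes exactly the classes that can be elicited with polynomially many queries fixed in advance.

The corresponding condition on individual valuations is necessary for adaptive elicitation, but it is far from sufficient. In hereditary classes, one essential bundle per valuation guarantees polynomial teaching dimension. Two adjacent essential bundles guarantee only a quasi-polynomial bound, and two arbitrary ones allow exponential complexity. A bound on the number of non-inferable bundles per valuation therefore cannot characterize PQE, even for hereditary classes with bounded integer marginal values.

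Two questions remain open. The first is whether Theorem 3 b) extends to essential bundles at any bounded distance; our proof uses distance one in a crucial way. The second concerns Theorem 4, whose construction uses unbounded values to record the identity of the items. We do not know whether adjacent essential bundles can force superpolynomial complexity when the marginal values are bounded integers.
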